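# Safely Switching Off Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian policies are trained with noise and usually deployed without it. Safe policy gradient methods protect a baseline during training, but their guarantees stop short of this last step. We ask how many episodes are needed to divide the noise level by $e^K$ if, with probability $1-\delta$, no policy along the way may fall more than $B$ below the baseline. We give a policy gradient algorithm that uses $O(K\log^2(1/\delta)/B^2)$ episodes and, if left running, converges to a safe deterministic controller. It needs no regularity of the task, and its cost does not depend on the horizon. We then show that the optimal dependence on the confidence level is $\log^{3/2}(1/\delta)$. For long horizons and small $\delta$, every safe learner needs $\Omega(K\log^{3/2}(1/\delta)/B^2)$ episodes in expectation, and a second algorithm attains this up to an arbitrarily small power of $1/B$.

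**Keywords:** Reinforcement Learning, Policy Gradient, Safe Learning, Deterministic Policies

## 1. Introduction

Reinforcement learning on a physical system must keep that system working while it learns. One way to express this is to require that every policy perform about as well as a trusted baseline (Thomas et al., 2015). Papini et al. (2018) apply this requirement to Gaussian policies with adaptive variance. They track the margin over the baseline with an exploration budget, possibly seeded by an initial grant. They also observe that the goal is often a deterministic controller, and that their bounds degenerate at zero variance. Their SSEPG algorithm, which runs the noiseless policy, is therefore only "semi-safe". We study the question this leaves: *can the noise be removed safely, and how long does it take?*

Existing results do not answer it. The guarantees of Papini et al. (2022) are for fixed variance. Those of Papini et al. (2018, 2020) certify individual variance updates, without ensuring that the variance ever becomes small. Lowering the noise at a fixed mean can hurt performance (Shani et al., 2019). The closest work is by Montenegro et al. (2024), who bound this loss by a Lipschitz constant times the noise level and show that the bound is tight. Montenegro et al. (2025) analyze decreasing noise schedules for convergence, without a baseline constraint.

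We obtain the following bounds on the number of episodes, where $\ell=\log(1/\delta)$.

| Result | Episodes | Conditions |
|---|---|---|
| Theorem 5 | $O(K\ell^2/B^2)$, always | any task |
| Theorem 6 | $O_\varepsilon(K\log^{3/2}(K/\delta)/B^{2+\varepsilon})$, expected | any task |
| Theorem 7 | $\Omega(K\ell^{3/2}/B^2)$, expected | long horizon, $K\le\delta^{-c}$ |
| Theorem 8 | $\Omega(K/B^2)$, worst case | horizon one, $K\le e^{1/B^2}$ |

The exponent $3/2$ has a simple explanation. Checking one policy takes about $\ell/B^2$ episodes. With probability about $\delta$, performance deteriorates $\sqrt\ell$ times faster than it typically does. A learner must therefore make about $\sqrt\ell$ checks each time it halves the noise.

Several of our ingredients are borrowed. Moving variance from a Gaussian into its random mean is the simplest case of stochastic localization (Eldan, 2013). Wang et al. (2024) study policy gradient through the corresponding heat equation. The two-sample tournament comes from the compact genetic algorithm (Harik et al., 1999). Updates that improve in expectation, and their analysis by exponential supermartingales, are classical for learning automata with finitely many actions (Norman, 1968; Lakshmivarahan and Thathachar, 1973). Akimoto and Ollivier (2013) prove improvement for Gaussian search distributions with infinite or large batches.

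Section 2 fixes the setting. Section 3 studies single updates, and Section 4 defines the noise-removal problem. Section 5 gives the algorithms and Section 6 the lower bounds. All proofs are in Appendix A.

## 2. Preliminaries

A *task* is an episodic Markov decision process with horizon $H$, real actions and possibly random rewards. Its return $R$, discounted or not, is scaled to lie in $[0,1]$. Beyond this we assume only measurability. A policy $\theta=(v,\sigma)\in\mathbb R^H\times[0,\infty)$ plays

$$a_h=\mu(s_h)+v_h+\sigma\xi_h,\qquad \xi\sim\mathcal N,$$

where $\mu$ is a fixed feedback law and $\mathcal N$ is the standard Gaussian measure on $\mathbb R^H$. Any Gaussian policy with state-independent variance has this form with $v=0$. For linear $\mu$, this is the parametrization of Papini et al. (2018) with time indicators added to the features, and only their weights updated.

Some freedom of this kind is necessary. Suppose two steps have the same features, and the return is one when the two actions have opposite signs. A centered Gaussian policy earns $1/2$, while every deterministic policy on those features earns $0$ (cf. Singh et al., 1994).

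Let $f(x)$ be the expected return of the deterministic policy $(x,0)$. An episode under $\theta$ reveals $\xi$ and $R$, and

$$\mathbb E[R\mid\xi]=f(v+\sigma\xi),\qquad J(\theta)=\mathbb E f(v+\sigma\xi).\tag{1}$$

Our algorithms use only (1). They therefore also apply to parameter-based exploration (Sehnke et al., 2010) with any controller, where $x$ is the controller's parameter vector.

We write $\|\cdot\|_p$ for the norm of $L^p(\mathcal N)$. The Gaussian noise operator is $T_\rho g(x)=\mathbb E\,g(\rho x+\sqrt{1-\rho^2}Z)$, with $Z\sim\mathcal N$. If $g=\sum_k g_k$ is the orthogonal decomposition of $g$ by Hermite degree, then $T_\rho g=\sum_k\rho^kg_k$. This series also defines $T_z$ for complex $|z|\le1$. We use two dimension-free inequalities:

$$\|T_\rho g\|_4\le\|T_{\sqrt3\rho}\,g\|_2\qquad\text{for }0\le\rho\le1/\sqrt3,\tag{2}$$

$$\|T_zg\|_p\le\|g\|_p\qquad\text{for }p\ge4,\quad |z|^2+\tfrac{p-2}{\sqrt{p-1}}\,|\mathrm{Im}\,z|\le1.\tag{3}$$

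The first is due to Nelson (1973). The second is due to Weissler (1979); see also Epperson (1989).

## 3. Shrinking Updates

Both algorithms move the mean at random and lower the variance by a matching amount.

**Definition 1** *The shrinking update of $\theta=(v,\sigma)$ with size $\rho\in[0,1]$ and direction $\zeta\in\mathbb R^H$ is*

$$\theta[\rho,\zeta]=\big(v+\rho\sigma\zeta,\ \sigma\sqrt{1-\rho^2}\big).$$

Let $g_\theta(x)=f(v+\sigma x)-J(\theta)$. This function has mean zero, satisfies $|g_\theta|\le1$, and by (1),

$$J(\theta[\rho,\zeta])-J(\theta)=T_\rho g_\theta(\zeta).\tag{4}$$

A direction $\zeta\sim\mathcal N$ thus preserves performance on average, but its fluctuations accumulate. We control them in two ways.

The first is to bias the direction. Run two episodes under $\theta$, obtaining $(\xi^{(1)},R_1)$ and $(\xi^{(2)},R_2)$. Set $\xi^*=\xi^{(1)}$ with probability $\frac12+\frac14(R_1-R_2)$, and $\xi^*=\xi^{(2)}$ otherwise. The *tournament direction* is

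$$\zeta=\tfrac12\xi^*+\tfrac{\sqrt3}{2}Z,$$

with an independent $Z\sim\mathcal N$. Its mean is $\frac\sigma4\nabla_vJ(\theta)$, so it is a scaled policy gradient estimate.

**Theorem 2** *Let $\zeta$ be the tournament direction, $g=g_\theta$ and $\Delta=J(\theta[\eta,\zeta])-J(\theta)$. For every $\eta\in[0,1]$,*

$$\mathbb E\Delta=\frac12\sum_{k\ge1}(\eta/2)^k\|g_k\|_2^2\ge0.$$

*Moreover, if $0<\eta\le1/6$, then $\mathbb E\,e^{-\Delta/(10\eta)}\le1$.*

The second way is to keep the direction fixed and increase $\rho$ gradually. Performance can then be extrapolated from its earlier values.

**Theorem 3** *Let $\zeta\sim\mathcal N$ and $U(\rho)=J(\theta[\rho,\zeta])$. Fix $p\ge4$, an integer $k\ge1$, and $\rho,s$ with $0\le\rho-ks<\rho\le1/4$. With probability at least $1-e^{-p}$,*

$$\Big|\sum_{i=0}^k(-1)^i\binom ki U(\rho-is)\Big|\le e\,k!\,(2\sqrt p\,s)^k.$$

## 4. Noise Removal

Fix a baseline $\theta^0=(v^0,\sigma_0)$ with $\sigma_0>0$, a grant $B\in(0,1)$, a failure probability $\delta\in(0,1/e]$ and a target $K\ge1$. Recall that $\ell=\log(1/\delta)$.

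**Definition 4** *A learner starts from $\theta^0$ and chooses the policy for each later episode from its past observations, possibly at random. It stops almost surely and outputs a policy with $\sigma\le e^{-K}\sigma_0$. It is $(B,\delta)$-safe if, in every task, with probability at least $1-\delta$, all the policies it runs or outputs satisfy*

$$J(\theta)\ge J(\theta^0)-B.\tag{5}$$

In the terms of Papini et al. (2018), (5) says that an exploration budget initialized to $B$ never becomes negative. Here $\delta$ covers the entire run, and the learner is not told any performance value or gradient.

## 5. Algorithms

### 5.1 Tournament Annealing

The first algorithm follows a fixed variance schedule and never estimates performance.

**Algorithm 1** Tournament Annealing

1. Set $\eta=B/(10\ell)$.
2. For $t=0,1,\dots$, draw a tournament direction $\zeta_t$ at $\theta^t$ and set $\theta^{t+1}=\theta^t[\eta,\zeta_t]$.

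**Theorem 5** *In every task, the iterates of Algorithm 1 have the following properties.*

1. *With probability at least $1-\delta$, all of them satisfy (5).*
2. *Almost surely, $v^t$ converges to a limit $v^\infty$ and $J(\theta^t)\to f(v^\infty)$. Hence, almost surely on the event of part 1, the deterministic policy $(v^\infty,0)$ satisfies (5).*
3. *Stopping after $2\lceil200K\ell^2/B^2\rceil$ episodes gives a $(B,\delta)$-safe learner.*

Part 2 holds even when $f$ is discontinuous, as it can be in goal-reaching tasks.

With some regularity, the noise can be removed in finite time. Suppose $|J(v,\sigma)-f(v)|\le L\sigma$ for a known $L$, as under the assumptions of Montenegro et al. (2024). Run Algorithm 1 with grant $B/2$ until $\sigma\le B/(2L)$, then set $\sigma=0$. This replaces the loss $L\sigma_0$ of direct deployment by any prescribed $B$, at a cost only logarithmic in $L$.

### 5.2 Monitored Annealing

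The second algorithm works in rounds. It keeps an *anchor* policy and a certified budget $b$. Each round starts at the anchor and follows random straight segments, testing performance along the way.

Fix an integer $d\ge1$. The constants $\kappa\in(0,1/4]$ and $A\ge4$ depend only on $d$ and are chosen in the proof. Round $k$ uses

$$u=2^{-d}b,\qquad\alpha=\kappa u,\qquad\eta=\frac{\alpha^{1/d}}4,\qquad p=A\log\frac{kK}{B\delta},\qquad M=\Big\lceil\frac{2K}{\eta^2}\Big\rceil.$$

With $m=2d\lceil\sqrt p\rceil$, $s=\eta/m$ and $I=\lceil\log_2(1/\alpha)\rceil$, define the grid

$$\mathcal G=\{js:1\le j\le m\}\cup\{j2^{-i}s:1\le j\le2d,\ 1\le i\le I\}\subset(0,\eta].$$

To *evaluate* a policy means to average the returns of $\lceil2p/\alpha^2\rceil$ fresh episodes.

**Algorithm 2** Monitored Annealing

1. Set the anchor to $\theta^0$ and $b=B$.
2. If $b\ge1$, output the anchor with $\sigma$ set to zero and stop. Otherwise begin a new round.
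3. Draw independent $\zeta_0,\dots,\zeta_{M-1}\sim\mathcal N$. Let $\vartheta_0$ be the anchor and $\vartheta_{i+1}=\vartheta_i[\eta,\zeta_i]$. Evaluate the anchor.
4. Visit the *checkpoints* $\vartheta_i[\rho,\zeta_i]$, for $i<M$ and $\rho\in\mathcal G$, in lexicographic order of $(i,\rho)$. Evaluate each one, and let $\widehat D$ be its estimate minus that of the anchor.
   - If $\widehat D\ge2\alpha$, *promote*: make this checkpoint the anchor, set $b\leftarrow b+\alpha$, and go to line 2.
   - If $\widehat D\le-u/2$, *abort*: go to line 2.
   - Otherwise the checkpoint *passes*.
5. If all checkpoints pass, output $\vartheta_M$ and stop.

**Theorem 6** *For every $\varepsilon>0$, Algorithm 2 with $d=\lceil3/\varepsilon\rceil$ is $(B,\delta)$-safe. In every task its expected number of episodes is at most*

$$C_\varepsilon\,\frac{K\log^{3/2}(K/\delta)}{B^{2+\varepsilon}},$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

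## 6. Lower Bounds

The following bounds cover learners that backtrack, raise the variance or reuse data off-policy. In the *null task*, the return is a fair coin flip whatever the actions.

### 6.1 Long Horizons

**Theorem 7** *There is an absolute constant $c>0$ with the following property. Let $B\le1/16$, $9\le K\le\delta^{-c}$ and $H\ge(K\ell^{3/2}/B^2)^2$. On the null task, every $(B,\delta)$-safe learner runs at least*

$$c\,\frac{K\log^{3/2}(1/\delta)}{B^2}$$

*episodes in expectation.*

In this range $\log(K/\delta)=O(\ell)$, so Theorems 6 and 7 agree up to a factor $O_\varepsilon(B^{-\varepsilon})$. For fixed $B$, the optimal expected cost is $\Theta(K\log^{3/2}(1/\delta))$. Our constant $c$ is very small, so this is a statement about asymptotic rates.

### 6.2 Fixed Confidence

When $\delta$ is fixed and $K$ is large, one-step tasks already give a tight bound.

**Theorem 8** *There is an absolute constant $c'>0$ with the following property. Let $H=1$, $B\le1/16$, $\delta\le1/25$ and $K\ge9$. If a $(B,\delta)$-safe learner always stops within $N\ge2$ episodes, then*

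$$NB^2\,(1+B^2\log N)\ge c'K.$$

For $K\le e^{1/B^2}$ this gives $N=\Omega(K/B^2)$, so Algorithm 1 is optimal up to a constant at fixed $\delta$. Letting $K\to\infty$ shows that no bounded number of episodes suffices to output a safe deterministic policy in all measurable tasks.

## 7. Conclusions

Exploration noise can be removed under a baseline constraint in every task, given a positive grant and adjustable per-step offsets. The cost is logarithmic in the noise reduction and, for normalized returns, bounded independently of the horizon. Its optimal dependence on confidence, in expectation, is $\log^{3/2}(1/\delta)$.

Two gaps remain. We do not know whether the factor $B^{-\varepsilon}$ and the $K$ inside the logarithm can be removed from Theorem 6. For learners with a hard cap on episodes, our results only place the exponent of $\log(1/\delta)$ between $3/2$ and $2$.

## Appendix A. Proofs

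### A.1 Single updates

**Proof of Theorem 2.** For bounded measurable $\varphi$, symmetry and (1) give

$$\mathbb E\varphi(\xi^*)=2\,\mathbb E\Big[\varphi(\xi^{(1)})\Big(\tfrac12+\tfrac14(R_1-R_2)\Big)\Big]=\int\varphi\,\big(1+\tfrac12g\big)\,d\mathcal N.$$

Since $T_{1/2}$ is self-adjoint, $\zeta$ has density

$$q=1+\tfrac12T_{1/2}g\in[\tfrac12,\tfrac32]\tag{6}$$

with respect to $\mathcal N$. Let $F=T_\eta g$, so that $\Delta=F(\zeta)$ by (4). Then $G:=\mathbb E\Delta=\frac12\langle T_{1/2}g,T_\eta g\rangle$, which is the stated series.

Now let $\eta\le1/6$ and $\lambda=1/(10\eta)$. Since $3\eta^2=6\eta\cdot\eta/2$, inequality (2) gives

$$\|F\|_4^2\le\sum_{k\ge1}(3\eta^2)^k\|g_k\|_2^2\le12\eta G.$$

Differentiating the Gaussian kernel and using $0\le f\le1$ gives

$$|\nabla F|\le\frac{\eta}{\sqrt{2\pi(1-\eta^2)}}\le\frac\eta2.$$

As $F$ has mean zero under $\mathcal N$, Gaussian concentration yields $\int e^{tF}d\mathcal N\le e^{t^2\eta^2/8}$ for all real $t$. In particular, $\|e^{-y\lambda F}\|_2\le e^{1/400}$ for $y\in[0,1]$.

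Apply the identity $e^{-x}=1-x+x^2\int_0^1(1-y)e^{-yx}dy$, the bound $q\le3/2$ and Cauchy–Schwarz:

$$\mathbb Ee^{-\lambda\Delta}\le1-\lambda G+\tfrac34\lambda^2\|F\|_4^2\,e^{1/400}\le1-\lambda G\,\big(1-0.9\,e^{1/400}\big)\le1.\qquad\blacksquare$$

**Proof of Theorem 3.** Let $g=g_\theta$. The map $z\mapsto T_zg$ is holomorphic from the open unit disc into $L^2$. On a circle of radius $1/(2\sqrt p)$ centered at $y\in[0,1/4]$, we have

$$|z|^2+\tfrac{p-2}{\sqrt{p-1}}|\mathrm{Im}\,z|\le\tfrac14+\tfrac12.$$

So (3) gives $\|T_zg\|_p\le1$ on this circle. Cauchy's formula and Minkowski's inequality then give $\|\partial_y^kT_yg\|_p\le k!\,(2\sqrt p)^k$.

By (4), the finite difference in the statement is the integral of $\partial_y^kT_yg(\zeta)$, taken at $y=\rho-y_1-\dots-y_k$, over $(y_1,\dots,y_k)\in[0,s]^k$. Its $L^p$ norm is therefore at most $k!\,(2\sqrt p\,s)^k$. Markov's inequality for the $p$-th power completes the proof. ∎

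The next lemma is used for both algorithms.

**Lemma 9** *Let $\theta^{t+1}=\theta^t[\eta,\zeta_t]$. Suppose that, given the earlier directions, $\zeta_t$ has density at least $a>0$ with respect to $\mathcal N$, and that $J_t=J(\theta^t)$ is a submartingale. Then, with $n=\lceil\eta^{-2}\rceil$,*

$$\sum_{t\ge0}\mathbb E\|T_{1/2}g_{\theta^t}\|_2^2\le na^{-n}.$$

**Proof.** With independent standard Gaussian directions, $n$ updates compose into one update with a standard Gaussian direction and size $\rho$, where $\rho^2=1-(1-\eta^2)^n\ge1/4$. The actual $n$ directions have joint conditional density at least $a^n$. Hence, by (4),

$$\mathbb E(J_{t+n}-J_t)^2\ge a^n\,\mathbb E\|T_\rho g_{\theta^t}\|_2^2\ge a^n\,\mathbb E\|T_{1/2}g_{\theta^t}\|_2^2.$$

For a nonnegative submartingale, the left side is at most $\mathbb EJ_{t+n}^2-\mathbb EJ_t^2$. These differences sum to at most $n$. ∎

### A.2 Proof of Theorem 5

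By Theorem 2, $\exp(-(J_t-J_0)/(10\eta))$ is a nonnegative supermartingale starting at one. Ville's inequality bounds the probability that $J_t<J_0-B$ for some $t$ by $e^{-B/(10\eta)}=\delta$. This proves part 1. Part 3 follows from $\sigma_t\le\sigma_0e^{-\eta^2t/2}$.

For part 2, let $P$ be the law of $(\zeta_t)_{t\ge0}$ and let $Q=\mathcal N^{\otimes\mathbb N}$. Apply the chain rule for relative entropy, bounding each term by the $\chi^2$ divergence. Equation (6) and Lemma 9 with $a=1/2$ give

$$\mathrm{KL}(P\|Q)\le\frac14\sum_t\mathbb E\|T_{1/2}g_{\theta^t}\|_2^2<\infty.$$

Thus $P$ is absolutely continuous with respect to $Q$.

Under $Q$, the sequence $v^t$ converges almost surely. Given $\zeta_0,\dots,\zeta_{t-1}$, its limit is Gaussian with mean $v^t$ and covariance $\sigma_t^2I$. Hence

$$J_t=\mathbb E_Q[f(v^\infty)\mid\zeta_0,\dots,\zeta_{t-1}],$$

which tends to $f(v^\infty)$ by Lévy's upward theorem. Both convergences hold $Q$-almost surely, and therefore $P$-almost surely. ∎

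### A.3 Proof of Theorem 6

Within a round, let $D$ denote the performance of a checkpoint minus that of the anchor. It is defined for all checkpoints, visited or not. We first show that a round has a constant chance of making progress.

**Lemma 10** *There are $\kappa\in(0,1/4]$ and $c_0\in(0,1]$, depending only on $d$, such that the following holds for any anchor. With probability at least $c_0$, there is a checkpoint such that:*

- *it is the last checkpoint, or it has $D\ge3\alpha$;*
- *it and all earlier checkpoints have $|D|<u/4$.*

**Proof.** In this proof, $C_d$ and $c_d$ are positive constants that depend on $d$ but not on $\kappa$. Put $\beta=\sqrt\kappa\,u\ge\alpha$ and $V_i(\rho)=\|T_\rho g_{\vartheta_i}\|_2^2$.

Split the Hermite series at degree $2d$ and use $4\eta=\alpha^{1/d}$. For $\rho\le\eta$, this gives the first inequality below. Lemma 9 with $a=1$ gives the second:

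$$V_i(2\rho)\le16^d\,V_i(\rho)+\alpha^4V_i(\tfrac12),\qquad\sum_i\mathbb EV_i(\tfrac12)\le17\alpha^{-2}.\tag{7}$$

*The marked checkpoint.* Mark the first checkpoint $(i,\rho)$ at which

$$\sum_{j<i}V_j(\eta)+V_i(\rho)>\beta^2.$$

If there is none, mark the last checkpoint. Set $\rho_i=\eta$ before the marked segment, $\rho_i=\rho$ on it, and $\rho_i=0$ after it.

Each $\rho_i$ depends only on $\zeta_0,\dots,\zeta_{i-1}$. Hence $X_i=T_{\rho_i}g_{\vartheta_i}(\zeta_i)$ are martingale differences. Their sum $S$ is the value of $D$ at the mark, and their total conditional variance is $\mathcal V=\sum_iV_i(\rho_i)$.

The smallest grid point is at most $\alpha$, and $V_i(\alpha)\le\alpha^2$. Consecutive grid points differ by a factor of at most two. Minimality of the mark and (7) therefore give

$$\mathcal V\le(16^d+2)\beta^2.\tag{8}$$

*Fluctuations up to the mark.* For $g=g_{\vartheta_i}$ and grid points $\rho\le\rho_i$, Cauchy–Schwarz gives

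$$|T_\rho g|^2\le\sum_{k\ge1}(2\rho_i)^{2k}g_k^2\quad\text{almost everywhere.}$$

The right side has integral $V_i(2\rho_i)$. Sum over segments, apply Doob's inequality to the partial sums of the $X_i$, and use (7) and (8). This gives $\mathbb E\max D^2\le C_d\beta^2$, where the maximum runs over checkpoints up to the mark. Thus

$$\Pr(\max|D|\ge u/4)\le C_d\,\kappa.\tag{9}$$

*A gain at the mark.* By (2), (7) and $V_i(\frac12)\le1$, the conditional fourth moment of $X_i$ is at most

$$V_i(2\rho_i)^2\le2\cdot256^d\,V_i(\rho_i)^2+2\alpha^8V_i(\tfrac12).$$

The martingale Rosenthal inequality (Burkholder, 1973) states that $\mathbb ES^4\le C(\mathbb E\mathcal V^2+\sum_i\mathbb EX_i^4)$ for an absolute constant $C$. Hence $\mathbb ES^4\le C_d\beta^4$.

Suppose the mark is the last checkpoint with probability less than $1/2$. Then $\mathbb ES^2=\mathbb E\mathcal V\ge\beta^2/2$. Since $\mathbb ES=0$, Hölder's inequality gives

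$$\mathbb ES_+=\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge c_d\beta.$$

By the Paley–Zygmund inequality and (8), $\Pr(S\ge c_d\beta)\ge c_d$ for a smaller $c_d\le1/2$.

In either case, with probability at least $c_d$, the mark is last or $S\ge c_d\sqrt\kappa\,u$. Choose $\kappa$ so small that $c_d\sqrt\kappa\ge3\kappa$ and the bound in (9) is at most $c_d/2$. The lemma follows with $c_0=c_d/2$. ∎

From now on, $C$ denotes constants depending only on $d$.

*Good rounds.* Every $\rho\in\mathcal G$ is of at least one of two types:

- (a) $\rho<d2^{-I}s$;
- (b) $\rho-s',\dots,\rho-ds'$ all lie in $\mathcal G\cup\{0\}$ for some $s'\in(0,s]$.

To see this, write $\rho=j2^{-i}s$ as in the definition of $\mathcal G$. While $j<d$ and $i<I$, replace $(j,i)$ by $(2j,i+1)$. If the process ends with $j\ge d$, we have type (b). Otherwise we have type (a).

For type (a), apply Theorem 3 to the first difference between $\rho$ and $0$. For type (b), apply it to the $d$-th difference with spacing $s'$. Since $2\sqrt p\,s\le\eta/d$, the resulting bounds are at most $e2^{-I}\eta\le\alpha$ and $e\,d!\,(\eta/d)^d\le\alpha$, respectively.

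Call a round *good* if all these difference bounds hold and all its evaluations are accurate to $\alpha/2$. By Hoeffding's inequality, an evaluation fails with probability at most $2e^{-p}$. As $b\ge B$, the number of checkpoints satisfies

$$M|\mathcal G|\le CKB^{-2/d}\sqrt p\,\log(2/B).\tag{10}$$

Given the past, round $k$ therefore fails to be good with probability at most $CKB^{-3}e^{-p/2}$. Choose $A$ so large that this is at most $c_0\delta/(2k^2)$. Then all rounds are good with probability at least $1-\delta$.

*Safety.* Suppose all rounds are good. A promotion raises the anchor's performance by at least $\alpha$, so the invariant

$$J(\text{anchor})-b\ge J(\theta^0)-B$$

is preserved. Every checkpoint that passes has $|D|\le u$. The point $\rho=0$ of a segment is either the anchor or a checkpoint that has passed.

The next checkpoint thus has $|D|\le u+\alpha$ if it is of type (a), and $|D|\le(2^d-1)u+\alpha$ if it is of type (b). Both bounds are at most $2^du=b$, so this checkpoint satisfies (5). If the algorithm stops because $b\ge1$, the invariant gives $J(\theta^0)-B\le0$, and every policy satisfies (5). In all cases the output has $\sigma\le e^{-K}\sigma_0$.

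*Cost.* In a good round, the event of Lemma 10 rules out an abort. Whatever the past, a round therefore ends in a promotion or an output with probability at least $c_0/2$.

Each promotion multiplies $b$ by $1+\kappa2^{-d}$, so there are at most $C\log(2/B)$ promotions. The number of rounds $\mathsf R$ is dominated by a sum of $C\log(2/B)$ geometric variables with parameter $c_0/2$. Hence $\mathbb E\mathsf R^2\le C\log^2(2/B)$.

By (10), round $k$ uses at most $CKB^{-2-2/d}\log(2/B)\,p^{3/2}$ episodes, and

$$p^{3/2}\le Ck\,\log^{3/2}(2/B)\,\log^{3/2}(K/\delta).$$

Sum over $k\le\mathsf R$, take expectations, and absorb the powers of $\log(2/B)$ into $CB^{-1/d}$. The result is $CK\log^{3/2}(K/\delta)\,B^{-2-3/d}$. ∎

### A.4 Proof of Theorem 7

We construct a set of low-reward action sequences that the learner visits only rarely before choosing a policy concentrated on it.

Normalize $\sigma_0=1$ and take $\mu=0$. For a measurable *trap* $\Gamma\subset\mathbb R^H$, consider the task whose state records the past actions and whose only reward is paid at the end. For action vector $x$, this reward is Bernoulli with mean

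$$\tfrac12\big(1-\beta\mathbf 1_\Gamma(x)\big),\qquad\beta=4B\le\tfrac14.$$

The null task is $\Gamma=\emptyset$, and we write $P_0,\mathbb E_0$ for its law. Episode $t$ uses policy $\theta^t$ and draws $x_t$ from its action distribution $\pi_t$. The output is $\theta^N$, and $\bar N=\mathbb E_0N$.

Take $c=10^{-8}$ and suppose that $\bar N<cK\ell^{3/2}/B^2$. Put

$$r=\sqrt\ell/20,\qquad n=\lfloor K/9\rfloor,\qquad N'=\lceil20\bar N\rceil.$$

The hypotheses imply

$$r\ge40,\qquad rn\le e^{r^2/32},\qquad H\ge\max\{40N'^2,\ 2500r^2\}.$$

We write $\Phi$ for the standard normal distribution function.

*Step 1: embedding the policies.* Fix a width $s>0$ and orthonormal vectors $\mathbf e_{h,i}$, for $0\le h<H$ and $i\in\mathbb Z$. Define

$$\Psi(x)=H^{-1/2}\sum_h\mathbf e_{h,\lfloor x_h/s\rfloor},\qquad\psi_t=\mathbb E_{x\sim\pi_t}\Psi(x).$$

Then $\|\Psi(x)\|=1$. The coordinates of $x$ are independent under $\pi_t$, so for every fixed vector $y$,

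$$\mathrm{Var}_{x\sim\pi_t}\langle y,\Psi(x)\rangle\le\|y\|^2/H.\tag{11}$$

The quantity $\|\psi_t\|^2$ is the average, over coordinates, of the sum of the squared probabilities of the cells $[is,(i+1)s)$. It is thus at most $s/\sigma_t$. If $\sigma_t\le s/4$, two cells carry mass at least $0.95$ in each coordinate, so $\|\psi_t\|>1/2$. Consequently,

$$\tfrac1{16}\le\|\psi_t\|<\tfrac12\quad\Longrightarrow\quad s/4<\sigma_t\le256s.\tag{12}$$

Consider the widths $s=2^{-10j}$, for $1\le j\le n$. Their ranges in (12) are disjoint. For each of them, $\|\psi_0\|\le1/32$ and $\|\psi_N\|>1/2$.

*Step 2: a level that is crossed quickly.* For such a width and a level $q\in[1/4,1/2]$, let

$$Y=\sum_{t<N}\mathbf 1\{\|\psi_t\|<q\}\ \Phi\big(5-2r(q-\|\psi_t\|)\big).$$

A term with $\|\psi_t\|<1/16$ is at most $\Phi(-r/4)\le e^{-r^2/32}$. A term with $\|\psi_t\|\ge1/2$ vanishes. For each $t$, the remaining case occurs for at most one width. In that case, the average of the term over uniform $q$ is at most

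$$4\int_0^\infty\Phi(5-2ry)\,dy\le11/r.$$

Averaging also over the $n$ widths, we can fix deterministic $s$ and $q$ with $\mathbb E_0Y\le12\bar N/(rn)$. Let $\tau\le N$ be the first $t$ with $\|\psi_t\|\ge q$.

*Step 3: typical runs.* Let $z_t=\Psi(x_t)-\psi_t$ for $t<N$, and $z_t=0$ afterwards. Both vectors in this difference have nonnegative entries and norm at most one, so $\|z_t\|^2\le2$.

By (11), $\mathbb E_0\langle z_{t'},z_t\rangle^2\le2/H$ for $t'<t$. The off-diagonal part of the Gram matrix of $(z_t)_{t<N'}$ thus has expected squared Frobenius norm at most $1/20$. When that norm is at most one, the Gram matrix has operator norm at most three.

Three applications of Markov's inequality now show that, with probability at least $0.85$,

$$N\le N',\qquad Y\le\frac{240\bar N}{rn},\qquad\sum_{t<N}\langle y,z_t\rangle^2\le3\|y\|^2\ \text{ for all }y.\tag{13}$$

*Step 4: a random trap.* Let $W$ have independent standard normal coordinates, independent of the null run. Set

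$$\Gamma=\{x:\langle W,\Psi(x)\rangle>r\},\qquad n_0=750r^2+\frac{2400\bar N}{rn}.$$

Let $E$ be the event that

$$\pi_0(\Gamma)<\tfrac14,\qquad\pi_\tau(\Gamma)>\tfrac34,\qquad\#\{t<\tau:x_t\in\Gamma\}\le n_0.$$

Fix a run satisfying (13), and shift the mean of $W$ to

$$w=\frac{r+4}{q}\,\frac{\psi_\tau}{\|\psi_\tau\|},\qquad\|w\|\le5r.$$

Under the shifted law, a point $x$ lies in $\Gamma$ with probability $\Phi(\langle w,\Psi(x)\rangle-r)$.

We have $\langle w,\psi_\tau\rangle\ge r+4$ and $\langle w,\psi_0\rangle\le5r/32\le r-4$. By (11) and Chebyshev's inequality, both $\pi_\tau(\Gamma^c)$ and $\pi_0(\Gamma)$ have expectation at most $25r^2/H+\Phi(-3)<0.012$. So each of the first two conditions of $E$ fails with probability at most $0.05$.

For $t<\tau$, Cauchy–Schwarz and $\|\psi_t\|<q\le1/2$ give

$$\langle w,\psi_t\rangle-r\le4-2r(q-\|\psi_t\|).$$

By (13), at most $75r^2$ indices have $\langle w,z_t\rangle>1$. The expected number of visits to $\Gamma$ before $\tau$ is therefore at most $75r^2+Y\le n_0/10$. So the third condition fails with probability at most $0.1$.

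Hence $E$ has shifted probability at least $0.8$. The density of the shifted law with respect to the original one has second moment $e^{\|w\|^2}$. By Cauchy–Schwarz, $E$ has unshifted probability at least $0.64\,e^{-25r^2}$. Averaging over runs and applying Fubini's theorem, we obtain a single deterministic trap $\Gamma$ with

$$P_0(E)\ge\tfrac12e^{-25r^2}.$$

*Step 5: change of measure.* Let $R_t$ be the return of episode $t$, put $X_t=2R_t-1$, and define

$$\Lambda^\pm=\prod_{t<\tau}\big(1\pm\beta X_t\mathbf 1_\Gamma(x_t)\big).$$

The event $E$ is determined once $\theta^\tau$ is chosen. Its probability in the task with trap $\Gamma$ is therefore $P_\Gamma(E)=\mathbb E_0[\Lambda^-\mathbf 1_E]$.

Since $\Lambda^+$ is a stopped nonnegative martingale, $\mathbb E_0\Lambda^+\le1$. On $E$ we have $\Lambda^+\Lambda^-\ge(1-\beta^2)^{n_0}\ge e^{-2\beta^2n_0}$. Cauchy–Schwarz gives

$$P_\Gamma(E)\ge P_0(E)^2\,e^{-2\beta^2n_0}.$$

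On $E$, the policy $\theta^\tau$ is more than $\beta/4=B$ below the baseline. Safety requires $P_\Gamma(E)\le\delta$, so

$$\ell\le\log4+50r^2+2\beta^2n_0\le\frac\ell2+\frac{4800\beta^2\bar N}{rn}.$$

Using $n\ge K/18$, we get $\bar N\ge\ell rn/(9600\beta^2)>cK\ell^{3/2}/B^2$, a contradiction. ∎

### A.5 Proof of Theorem 8

Again take $\sigma_0=1$, $\mu=0$, $\beta=4B$ and $X_t=2R_t-1$. Consider the widths $s=4^{-j}$ with $j\ge5$ and $s/4\ge e^{-K}$. There are $\Omega(K)$ of them.

For a given width, assign independent uniform signs $\omega_i$ to the cells $[is,(i+1)s)$. An action in cell $i$ earns a Bernoulli return with mean $(1+\beta\omega_i)/2$. Let $P_1$ be the joint law of the signs and the run, and let $P_0$ be the null law.

Let $S_i(t)$ be the sum of $X_{t'}$ over the episodes $t'<t$ whose action fell in cell $i$. Under $P_1$, the signs are independent given the history. Their conditional means are $\tanh(S_i\operatorname{artanh}\beta)$, which is at most $\beta|S_i|$ in absolute value.

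Let $\tau\le N$ be the first $t$ with $\sigma_t\le s/4$. Writing $\pi_t(i)$ for the probability of cell $i$, define

$$F_t=\sum_iS_i(t)^2\big(S_i(t)^2-1\big),\qquad A_t=\sum_i\pi_t(i)\,S_i(t)^2.$$

Let $\nu$ be the smaller of $\tau$ and the first time at which $F_t>(4\beta)^{-4}$. Put $\epsilon_s=\beta^4\,\mathbb E_0\sum_{t<\nu}A_t$.

*Choosing the width.* For $t<\nu$, let $y_t=s/(4\sigma_t)<1$. Every cell has probability at most $2y_t$, and at most $N$ cells have $S_i\ne0$. For those cells, $S_i^2\le1+\sqrt{S_i^2(S_i^2-1)}$. Cauchy–Schwarz gives

$$A_t\le\min\{1,2Ny_t\}+\sqrt{2y_tF_t}\le\min\{1,2Ny_t\}+\beta^{-2}\sqrt{y_t}.$$

For a fixed null run and a fixed $t$, the values of $y_t$ across widths belong to a geometric sequence with ratio $1/4$. Hence

$$\sum_s\epsilon_s\le CN\beta^2(1+\beta^2\log N)$$

for an absolute constant $C$. If the theorem failed with a small enough $c'$, some width would have $\epsilon_s\le10^{-4}$. Fix that width.

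*The signs stay uncertain.* Under $P_0$, the conditional mean of $F_{t+1}-F_t$ is $6A_t$. Therefore

$$P_0\big(F_\nu>(4\beta)^{-4}\big)\le6\cdot256\,\epsilon_s<0.16.$$

An action in cell $i$ contributes at most $\beta^4S_i^2$ to the relative entropy of the null run with respect to the run under $P_1$. Up to time $\nu$, this relative entropy is thus at most $\epsilon_s$. By Pinsker's inequality, with $P_1$-probability at least $0.8$ we have $F_\nu\le(4\beta)^{-4}$, and hence $\nu=\tau$.

On this event, $\beta^2S_i^2\le\beta^2+1/16\le1/4$ for every $i$. Each sign is then negative with conditional probability at least $1/4$.

*The violation.* Two adjacent cells carry at least $0.95$ of $\pi_\tau$. With $P_1$-probability at least $0.8/16=0.05$, both have negative signs, and then $J(\theta^\tau)\le\frac12-0.45\beta$.

The baseline has $J(\theta^0)=\frac12+\frac\beta2\sum_i\omega_i\pi_0(i)$, and the sum has variance at most $4^{-5}/\sqrt{2\pi}$. By Chebyshev's inequality, $J(\theta^0)>\frac12-0.2\beta$ except with probability $0.003$.

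Thus (5) fails with $P_1$-probability at least $0.047>1/25$. It fails with at least this probability for some fixed choice of signs, which contradicts safety. ∎
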